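# The Price of Linear Hypotheses in Contextual Bandits under Feature Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$-armed contextual bandits whose rewards are linear in features observed through Gaussian noise. Every algorithm has linear regret in this model, and we ask by what factor the regret grows when the learner is restricted to linear hypotheses. For log-concave features, we prove that the worst-case factor is $\Theta(\kappa+\sqrt\kappa\log^2K)$, where $\kappa$ is the condition number of the noise covariance relative to the feature covariance. The bound is uniform in the dimension and the noise level, and the true coefficient vector achieves it. For the least-squares vector, which is optimal under Gaussian features, the factor is $\Theta(\kappa\log K+\sqrt\kappa\log^2K)$. The main ingredient is a dimension-free lower bound on the regret of every policy, obtained by transporting the law of the selected arm.

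## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses one of $K$ arms after seeing their feature vectors. Yun et al. (2017) studied a version in which arm $i$ has mean reward $z_i^\top\theta^\star$, while the learner sees only $x_i=z_i+\varepsilon_i$. Independent noise across arms rules out sub-linear regret, so they compete with the best *linear hypothesis*, that is, the best rule of the form $\arg\max_i x_i^\top\theta$. For Gaussian features and noise, with covariances $\Sigma_{\rm f}$ and $\Sigma_{\rm n}$, they show that

$$\bar\theta=(\Sigma_{\rm f}+\Sigma_{\rm n})^{-1}\Sigma_{\rm f}\,\theta^\star \tag{1}$$

is optimal. For other distributions they find numerically that it is not, and they propose a gradient search for a better $\theta$.

This leaves open how good the benchmark itself is. *How much more regret does the best linear hypothesis incur than the best of all policies?* Two difficulties stand in the way of an answer.

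- $\mathcal I1$. In high dimension, a nonlinear statistic of $x_i$ can carry information about the reward that no linear statistic detects.
- $\mathcal I2$. The selected arm comes from an event of probability about $1/K$. On such an event, covariances describe the features poorly and the noise is atypically large.

**Contribution.** We answer the question for log-concave features. This class contains the Gaussian, uniform, Laplace and exponential examples of Yun et al., and it allows dependent coordinates. Suppose that

$$\sigma^2\Sigma_{\rm f}\preceq\Sigma_{\rm n}\preceq\kappa\sigma^2\Sigma_{\rm f}\quad\text{for some }\sigma>0. \tag{2}$$

We determine the following worst-case ratios, up to universal constants, for all $K\ge2$ and $\kappa\ge1$.

| Rule | Regret divided by that of the best policy |
|---|---|
| Best linear hypothesis | $\kappa+\sqrt\kappa\log^2K$ |
| True coefficient vector $\theta^\star$ | $\kappa+\sqrt\kappa\log^2K$ |
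| Least-squares vector $\bar\theta$ | $\kappa\log K+\sqrt\kappa\log^2K$ |

Thus no search over $\theta$ improves the order of the worst-case guarantee of $\theta^\star$, and the Gaussian correction (1) can worsen it by a factor $\log K$. Without log-concavity, the ratios are unbounded even for two arms in the plane.

**Related works.** Kim et al. (2023) extend Yun et al. (2017) and compete with the Bayesian oracle for Gaussian features, where that oracle is linear. Guo et al. (2024) correct for errors in predicted contexts. Mahdian et al. (2022) and Azizzadenesheli et al. (2023) prove approximation guarantees for selection from scalar observations, where the difficulty comes from noise that differs between items. Our arms are identically distributed, and the gap comes from having several features. We know of no earlier bound on this gap for general log-concave features.

Near-optimality of linear estimators is classical in minimax estimation (Donoho, 1994). On the Bayesian side, a Poincaré inequality for the prior bounds the error of estimating a function from below by a multiple of its variance (Klartag & Ordentlich, 2025; Li & Zadik, 2026). Applied to the top $1/K$ of the rewards, this bound shrinks with the width of that range, which can be polynomially small in $K$. It therefore does not resolve $\mathcal I2$.

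We use the Kannan–Lovász–Simonovits (KLS) inequality, recently proved by Bizeul et al. (2026), by Balasubramanian & Kasiviswanathan (2026), and by Song and Zhang. We combine it with displacement convexity (McCann, 1997) and Le Cam's two-point method. Zhang (2026) also applies displacement convexity to selection rules, for a moment comparison problem. The radial encoding in our examples is related to the lifting of functions to convex bodies in Artstein-Avidan et al. (2004).

## 2 Preliminaries

In each round, $z_1,\dots,z_K\in\mathbb R^d$ are drawn independently from a centered law $\mu$ with a log-concave density and covariance $\Sigma_{\rm f}$. The learner sees $x_i=z_i+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\Sigma_{\rm n})$. Write $s(z)=z^\top\theta^\star$, where $\theta^\star\ne0$, and put $s_i=s(z_i)$ and $M=\max_i s_i$. Playing arm $a$ returns $s_a$ plus independent centered noise of finite variance. Rounds are i.i.d., and $R(T)$ is the sum of $M-s_a$ over $T$ rounds.

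A *rule* is a possibly randomized function $a$ of $(x_1,\dots,x_K)$, and its regret is $r(a)=\mathbb E[M-s_a]$. Let $r(\theta)$ be the regret of $\arg\max_i x_i^\top\theta$, and define

$$r_{\rm B}=\inf_a r(a),\qquad r_{\rm lin}=\inf_\theta r(\theta).$$

Conditionally on the past, every algorithm plays a rule. Hence $\mathbb ER(T)\ge Tr_{\rm B}$, even if all parameters are known. We denote by $\mathcal C(K,\kappa)$ the class of $K$-armed instances, in any dimension, that satisfy (2).

Regret ratios and (2) are unchanged by invertible linear changes of coordinates and by rescaling $\theta^\star$. In Section 3 and Appendices A–C we therefore assume $\Sigma_{\rm f}=\mathrm{Id}$ and $\|\theta^\star\|=1$. Translations also leave the ratios unchanged, so we do not center our examples.

**Notation.** The letters $c,C$ denote positive universal constants, and $L=1+\log K$. Let $f$ be the density of $s_1$, and define $Q(p)$ by $\mathbb P(s_1>Q(p))=p$. Put

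$$h=Kf(Q(1/K)),\qquad \Delta=\mathbb E[\max_i s_i-\min_i s_i].$$

Thus $h$ is the hazard rate at the top $1/K$ quantile. We write $\nu\le B\mu$ if $d\nu/d\mu\le B$. Relative entropy is $D$, the quadratic Wasserstein distance is $W_2$, and $\gamma_z=\mathcal N(z,\Sigma_{\rm n})$.

## 3 Near-optimality of Linear Hypotheses

### 3.1 Regret of Arbitrary Policies

Our first result bounds the regret of every rule in terms of the noise level and the one-dimensional law of the reward.

**Theorem 1** *If $\mu$ is log-concave and $\Sigma_{\rm n}\succeq\sigma^2\mathrm{Id}$, then*

$$r_{\rm B}\ge c\min\Big\{\sigma^2h,\ \frac{\sigma}{L},\ \frac{\sigma\Delta}{L^{3/2}},\ \frac{\Delta}{L}\Big\}.$$

The proof is in Appendix B.

**Proof strategy for Theorem 1.** The true feature of a selected arm always has law at most $K\mu$. By the KLS inequality, any two such laws are within distance $O(L)$ in $W_2$, whatever the dimension. This addresses $\mathcal I1$. By log-concavity, the density bound survives transport between them, so intermediate points are also frequent enough to appear among $K$ arms. This addresses $\mathcal I2$.

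For small noise, we move nearly optimal arms a short way toward typical ones. This produces pairs with different rewards and similar observations. For larger noise, we move the selected arm toward the worst arm while keeping its observation fixed. The joint law barely changes, so the selected reward cannot be concentrated near the optimum.

### 3.2 Regret of Linear Hypotheses

**Theorem 2** *Every instance in $\mathcal C(K,\kappa)$ satisfies*

$$r_{\rm lin}\le r(\theta^\star)\le C(\kappa+\sqrt\kappa L^2)\,r_{\rm B},\qquad r(\bar\theta)\le C(\kappa L+\sqrt\kappa L^2)\,r_{\rm B}.$$

The proof, in Appendix C, compares each rule with the four terms of Theorem 1.

**Greedy algorithm.** Both guarantees can be attained by learning. The greedy algorithm of Yun et al. explores uniformly for $n=\lfloor T^{2/3}\rfloor$ rounds. It then commits to $\widehat\theta=(\sum xx^\top)^{-1}\sum yx$, where the sums run over the explored features $x$ and rewards $y$. By the law of large numbers, $\widehat\theta\to\bar\theta$. If $n\Sigma_{\rm n}$ is subtracted from $\sum xx^\top$, as in their *NLinRel*, the limit is $\theta^\star$.

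The function $r(\theta)$ is bounded by $\Delta$. It is continuous at every $\theta\neq0$, because ties have probability zero. Hence $\mathbb ER(T)/T$ tends to $r(\bar\theta)$ or $r(\theta^\star)$, respectively. Theorem 2 therefore bounds the asymptotic regret ratio of these two algorithms against every algorithm.

## 4 Limits of Linear Hypotheses

### 4.1 Log-concave Features

**Theorem 3** *For all $K\ge2$ and $\kappa\ge1$,*

$$\sup_{\mathcal C(K,\kappa)}\frac{r_{\rm lin}}{r_{\rm B}}\ge c(\kappa+\sqrt\kappa L^2),\qquad \sup_{\mathcal C(K,\kappa)}\frac{r(\bar\theta)}{r_{\rm B}}\ge c(\kappa L+\sqrt\kappa L^2).$$

The proof is in Appendix D. We describe here where $L^2$ comes from when $\kappa=1$.

One component of the reward is stored in the length of a high-dimensional vector. Linear hypotheses cannot read it, and they lose order $\sigma\sqrt L$. The other component is largest on one side of a triangle of length about $L$. A policy that waits for an extreme observation along the triangle finds an arm within $\sigma/\sqrt L$ of its tip. The triangle has slope about $1/L$, so this policy loses only order $\sigma/L^{3/2}$.

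### 4.2 Other Features

Some shape assumption is necessary. Let $K=2$, $\theta^\star=(1,0)$ and $\Sigma_{\rm n}=\sigma^2\Sigma_{\rm f}$, and let $\mu$ be uniform on $(0,1),(0,-1),(\sigma,0),(-1,0)$. For small $\sigma$, rounding to the nearest atom gives $r_{\rm B}\le Ce^{-c/\sigma^2}$.

For any unit vector $\theta$, one of $(0,\pm1)$ has noiseless score at least that of $(\sigma,0)$ minus $\sigma$. It is then preferred to $(\sigma,0)$ with probability at least $c$. Thus $r_{\rm lin}\ge c\sigma$, and the ratio diverges as $\sigma\to0$.

## 5 Conclusion

For log-concave features, linear hypotheses lose a factor controlled by the number of arms and the conditioning of the noise, and we have determined its worst-case order. The guarantee is multiplicative, so the additive loss can still be linear in $T$. Our matching examples use high dimension, and we have not determined the sharp ratio for fixed $d$.

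## A Properties of Log-concave Measures

Products and linear images of log-concave laws are log-concave. We also use three known facts.

**(F1) One dimension.** A log-concave variable with standard deviation $\varsigma$ has density at most $1/\varsigma$. It lies on each side of its mean with probability at least $1/e$ (Lovász & Vempala, 2007). The function $I(p)=f(Q(p))$, extended by $I(0)=I(1)=0$, is concave (Bobkov, 1996).

**(F2) KLS inequality.** If $\mu$ is log-concave with identity covariance, then $\mathrm{Var}_\mu\phi\le C\int\|\nabla\phi\|^2d\mu$ (Bizeul et al., 2026, Theorem 1.1). By Gromov & Milman (1983), every 1-Lipschitz $\phi$ therefore satisfies $\mu(|\phi-\mathrm{med}\,\phi|\ge t)\le Ce^{-ct}$.

**(F3) Displacement convexity.** Let $S_0,S_1$ be the $W_2$-optimal maps from a log-concave $\mu$ to $\rho_0\mu$ and $\rho_1\mu$. These maps are almost everywhere invertible. For $u\in[0,1]$, the map $S_u=(1-u)S_0+uS_1$ pushes $\mu$ to a law $\rho_u\mu$ with

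$$\rho_u(S_u)\le\rho_0(S_0)^{1-u}\rho_1(S_1)^u\qquad\mu\text{-a.e.}$$

Indeed, if $m$ is the density of $\mu$, the Monge–Ampère identity reads $\rho_u(S_u)\,m(S_u)\det\nabla S_u=m$, and both $m$ and the determinant on positive definite matrices are log-concave (McCann, 1997; Ambrosio et al., 2008, Sections 9.3–9.4). In particular, $\rho_0,\rho_1\le B$ implies $\rho_u\le B$, and

$$D(\rho_u\mu\|\mu)\le(1-u)D(\rho_0\mu\|\mu)+uD(\rho_1\mu\|\mu).$$

We will repeatedly use a change of measure. If $\nu\le B\pi$ are probability laws and $\pi(|U|\ge t)\le Ce^{-ct}$, then integrating the tail bound $\min\{1,BCe^{-ct}\}$ gives

$$\int|U|^k\,d\nu\le C(1+\log B)^k,\qquad k=1,2. \tag{3}$$

The next lemma is a routine consequence of concentration.

**Lemma 4** *If $\nu\le B\mu$ is a probability law, then $W_2(\nu,\mu)\le C(1+\log B)$.*

*Proof.* Let $\mu(A)\ge\alpha$. By (F2), the $\mu$-median of $\mathrm{dist}(\cdot,A)$ is at most $C(1+\log(1/\alpha))$. By (F2) and (3),

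$$\int\mathrm{dist}(\cdot,A)^2d\nu\le C(1+\log(B/\alpha))^2.$$

Take bounded continuous functions with $\chi(x)-\phi(z)\le\|x-z\|^2$, and let $b_\alpha$ be the $\alpha$-quantile of $\phi$ under $\mu$. Then $\chi(x)\le b_\alpha+\mathrm{dist}(x,\{\phi\le b_\alpha\})^2$. Integrating over $x\sim\nu$ and $\alpha\in(0,1)$ gives

$$\int\chi\,d\nu-\int\phi\,d\mu\le C(1+\log B)^2.$$

Kantorovich duality completes the proof. ∎

**Lemma 5** *Let $q=Q(\frac1{2K})$, $J_0=[q,Q(\frac1{4K})]$ and $J=[Q(\frac1K),Q(\frac1{8K})]$.*

1. *We have $q\ge1/10$, $h\ge1/4$ and $\Delta\ge1/8$.*
2. *We have $J_0\subset[q,81q]$, and $J$ contains the $\frac1{16h}$-neighborhood of $J_0$.*
3. *The maximum of $K-1$ mean rewards has density at least $ch$ on $J$.*
4. *Both $M$ and $\min_i s_i$ are log-concave, and $\mathbb E|M-\mathbb EM|\le e/h$.*

*Proof.* By (F1), $q\ge1/e-1/4$ and $\mathbb P(|s_1-s_2|\le1/4)\le1/2$. Concavity of $I$ gives $h\ge2I(1/2)\ge\sup f$. Any density of variance one has supremum at least $1/\sqrt{12}$. This proves part 1.

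Concavity also gives $h/8\le KI(p)\le2h$ for $\frac1{8K}\le p\le\frac1K$. Hence $J_0$ has length at most $2/h\le80q$, and each component of $J\setminus J_0$ has length at least $\frac1{16h}$. This proves part 2.

Let $F$ be the distribution function of $s_1$. On $J$ we have $(K-1)fF^{K-2}\ge h/(16e)$, which is part 3.

Finally, the densities $KfF^{K-1}$ and $Kf(1-F)^{K-1}$ are log-concave. The first is at least $h/e$ at $Q(1/K)$. By (F1), the standard deviation of $M$ is at most $e/h$. ∎

## B Proof of Theorem 1

We use two lemmas, proved at the end of this section.

**Lemma 6** *Let $Z_+,Z_-$ be jointly distributed, each with law at most $4K\mu$, and let $\mathbb E\|Z_+-Z_-\|^2\le\sigma^2/2$. Suppose that almost surely $s(Z_\pm)\in J$ and $s(Z_+)-s(Z_-)\ge\delta>0$. Then $r_{\rm B}\ge ch\delta^2$.*

**Lemma 7** *We have $r_{\rm B}+1/h\ge c\Delta\min\{1/L,\ \sigma/L^{3/2}\}$.*

**Two couplings.** Let $S_0,S_-,S_+$ be the optimal maps from $\mu$ to its normalized restrictions to

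$$\{s\in J_0\},\qquad\{-4\le s\le0\},\qquad\{1/10\le s\le4\}.$$

The first set has mass $1/(4K)$. By (F1) and Chebyshev's inequality, the others have mass at least $1/e-1/10-1/16>1/8$. Lemma 4 and the triangle inequality give

$$\|S_+-S_-\|_{L^2(\mu)}\le C,\qquad\|S_0-S_-\|_{L^2(\mu)}\le CL.$$

For $\xi\sim\mu$, put $Z_0=S_0(\xi)$ and $Z_\pm=(1-u)Z_0+uS_\pm(\xi)$. By (F3), all three laws are at most $4K\mu$. Moreover, $|s(Z_\pm)-s(Z_0)|\le121uq$. If $u\le c/(hq)$ with $c$ small, Lemma 5 shows that $u\le1$ and that all three rewards lie in $J$.

The pair $(Z_+,Z_-)$ has reward gap at least $u/10$. Lemma 6 with $u=c\min\{\sigma,1/(hq)\}$ yields

$$r_{\rm B}\ge ch\min\{\sigma,\ 1/(hq)\}^2. \tag{4}$$

The pair $(Z_0,Z_-)$ has reward gap at least $uq$. Lemma 6 with $u=c\min\{\sigma/L,1/(hq)\}$ yields

$$r_{\rm B}\ge ch\min\{\sigma q/L,\ 1/h\}^2. \tag{5}$$

**Regret analysis.** There are three cases.

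- If $\sigma hq\le1$, then (4) gives $r_{\rm B}\ge c\sigma^2h$.
- If $1\le\sigma hq\le L$, the bounds (4) and (5) are $c/(hq^2)$ and $ch\sigma^2q^2/L^2$. Their geometric mean gives $r_{\rm B}\ge c\sigma/L$.
- If $\sigma hq\ge L$, then (5) gives $1/h\le Cr_{\rm B}$. Lemma 7 then gives $r_{\rm B}\ge c\Delta\min\{1/L,\sigma/L^{3/2}\}$. ∎

### B.1 Proof of Lemma 6

Let $M_i=\max_{j\ne i}s_j$. Every rule satisfies

$$2(M-s_a)\ge\sum_i\Big[(M_i-s_i)_+\mathbf 1\{a=i\}+(s_i-M_i)_+\mathbf 1\{a\ne i\}\Big]. \tag{6}$$

Fix $i$. Condition on the rule's randomness and on the features and noises of the other arms. Then $M_i=t$ is fixed, and $\{a=i\}=\{x_i\in A\}$ for some set $A$. The $i$-th summand has conditional mean $\int\phi\,d\mu$, where

$$\phi(z)=(t-s(z))_+\gamma_z(A)+(s(z)-t)_+\gamma_z(A^c).$$

The event $E=\{\|Z_+-Z_-\|\le\sigma\}$ has probability at least $1/2$. On $E$, the total variation distance between $\gamma_{Z_+}$ and $\gamma_{Z_-}$ is at most $1/2$, so $\gamma_{Z_-}(A)+\gamma_{Z_+}(A^c)\ge1/2$. Therefore

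$$\int\phi\,d\mu\ge\frac{\mathbb E[\phi(Z_+)+\phi(Z_-)]}{8K}\ge\frac{\mathbb E\big[\mathbf 1_E\min\{s(Z_+)-t,\ t-s(Z_-)\}_+\big]}{16K}.$$

The right side does not depend on $A$. The positive part of the minimum has integral at least $\delta^2/4$ over $t\in J$, where $M_i$ has density at least $ch$. Each summand of (6) thus has mean at least $ch\delta^2/K$. ∎

### B.2 Proof of Lemma 7

Fix a rule $a$. Let $\pi$ be the law of $(z_1,x_1)$, and let $\nu$ be the law of $(Z,X)=(z_a,x_a)$. Given $x_i$, the decision is independent of $z_i$. Hence

$$\frac{d\nu}{d\pi}(z,x)=\psi(x):=\sum_i\mathbb P(a=i\mid x_i=x)\le K. \tag{7}$$

Let $\mu_0$ be the law of $Z$, and let $\mu_1$ be the law of the true feature of the worst arm. Both are at most $K\mu$. With $S_0,S_1$ now the optimal maps from $\mu$ to these laws, define

$$Z_1=S_1(S_0^{-1}(Z)),\qquad Z_u=(1-u)Z+uZ_1.$$

These are functions of $Z$, and Lemma 4 gives $\mathbb E\|Z_1-Z\|^2\le CL^2$. Let $\mu_u$ be the law of $Z_u$, and let $\nu'$ be the law of $(Z_u,X)$.

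**The two joint laws are close.** The density (7) depends only on $x$, and $\nu,\nu'$ have the same $x$-marginal. Consequently,

$$D(\nu'\|\nu)=D(\nu'\|\pi)-\mathbb E\log\psi(X)=D(\nu'\|\pi)-D(\nu\|\pi).$$

Write $\nu_Z$ for the conditional law of $X$ given $Z$. The chain rule and convexity of relative entropy give

$$D(\nu\|\pi)=D(\mu_0\|\mu)+\mathbb ED(\nu_Z\|\gamma_Z),$$
$$D(\nu'\|\pi)\le D(\mu_u\|\mu)+\mathbb ED(\nu_Z\|\gamma_{Z_u}).$$

The first quantity is at most $\log K$, so its terms are finite. By (F3), $D(\mu_u\|\mu)\le D(\mu_0\|\mu)+uL$. Put $G=\Sigma_{\rm n}^{-1/2}(X-Z)$ and $\zeta=\Sigma_{\rm n}^{-1/2}(Z_u-Z)$. Subtracting the two displays and computing the Gaussian likelihood ratio gives

$$D(\nu'\|\nu)\le uL+\mathbb E\big[\tfrac12\|\zeta\|^2-G^\top\zeta\big].$$

We have $\mathbb E\|\zeta\|^2\le C(uL/\sigma)^2$. Write $\zeta=\|\zeta\|\,v(Z)$, where $v(Z)$ is a unit vector. Under $\pi$, the variable $G^\top v(Z)$ is standard normal. By (3), applied to its square, its second moment under $\nu$ is at most $CL$. The Cauchy–Schwarz inequality now yields

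$$D(\nu'\|\nu)\le uL+C(uL/\sigma)^2+CuL^{3/2}/\sigma.$$

Choose $u=c\min\{1/L,\sigma/L^{3/2}\}$ so that this is at most $1/50$. By Pinsker's inequality, $\nu$ and $\nu'$ are within $1/10$ in total variation.

**The reward has moved.** Let $\eta=\mathbb E|s(Z)-\mathbb EM|$. Lemma 5 gives $\eta\le r(a)+e/h$. Consider the three events

$$s(Z)\le\mathbb EM+10\eta,\qquad s(Z_u)\ge\mathbb EM-10\eta,\qquad s(Z_1)\le\mathbb EM-\Delta.$$

By Markov's inequality and the total variation bound, the first two fail with probabilities at most $1/10$ and $2/10$. The variable $s(Z_1)$ is log-concave with mean $\mathbb EM-\Delta$, so the third holds with probability at least $1/e>3/10$. The three events therefore intersect. On their intersection,

$$\mathbb EM-10\eta\le s(Z_u)\le\mathbb EM+10\eta-u\Delta.$$

Thus $\eta\ge u\Delta/20$. Taking the infimum over $a$ proves the lemma. ∎

## C Proof of Theorem 2

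Let $g_1,\dots,g_K$ be independent standard normals, independent of the features. For $\tau>0$, put $a_\tau=\arg\max_i(s_i+\tau g_i)$ and $\omega(\tau)=\min\{\tau^2h,\tau\sqrt{2L}\}$.

**Lemma 8** *We have $r(a_\tau)\le\omega(\tau)$ and $0\le\mathbb E\max_i(s_i+\tau g_i)-\mathbb EM\le\omega(\tau)$.*

**True coefficient vector.** The rule $\theta^\star$ is $a_\tau$ with $\tau^2=\theta^{\star\top}\Sigma_{\rm n}\theta^\star\le\kappa\sigma^2$. Hence

$$r(\theta^\star)\le\min\{\kappa\sigma^2h,\ \sigma\sqrt{2\kappa L},\ \Delta\}.$$

Since $\Delta\ge1/8$, its ratios to the four terms of Theorem 1 are at most $\kappa$, $C\sqrt\kappa L^{3/2}$, $C\sqrt\kappa L^2$ and $L$. This proves the first bound.

**Least-squares vector.** Let $\lambda=\min\{1,\kappa\sigma^2\}$. Since $\bar\theta=(\mathrm{Id}+\Sigma_{\rm n})^{-1}\theta^\star$, we have $\|\bar\theta-\theta^\star\|\le\lambda$ and $\tau^2:=\bar\theta^\top\Sigma_{\rm n}\bar\theta\le\lambda$. Write $\varepsilon_i^\top\bar\theta=\tau g_i$ and $B=\max_i|z_i^\top(\bar\theta-\theta^\star)|$. Exponential tails and a union bound give $\mathbb EB\le C\lambda L$.

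The arm $a$ selected by $\bar\theta$ satisfies

$$s_a=2(s_a+\tau g_a)-(s_a+2\tau g_a)\ge2\max_i(s_i+\tau g_i)-4B-\max_i(s_i+2\tau g_i).$$

By Lemma 8,

$$r(\bar\theta)\le4\omega(\sqrt\lambda)+C\lambda L. \tag{8}$$

Using $h\ge1/4$ and $\lambda\le\sqrt\lambda\le\sqrt\kappa\sigma$, we obtain

$$r(\bar\theta)\le C\min\{\kappa\sigma^2hL,\ \sqrt\kappa\sigma L,\ \sqrt{\kappa L}\,\sigma\Delta,\ \Delta\}.$$

For the third entry, use (8) and $\Delta\ge1/8$ when $\lambda L\le1$, and use $r(\bar\theta)\le\Delta$ otherwise. Dividing entry by entry by the terms of Theorem 1 gives $\kappa L$, $\sqrt\kappa L^2$, $\sqrt\kappa L^2$ and $L$. ∎

### C.1 Proof of Lemma 8

By Jensen's inequality,

$$\mathbb EM\le\mathbb E\max_i(s_i+\tau g_i)=\mathbb Es_{a_\tau}+\tau\mathbb Eg_{a_\tau}.$$

Since $s_{a_\tau}\le M$, both claims follow from $\tau\mathbb Eg_{a_\tau}\le\omega(\tau)$. One half of this is $\mathbb Eg_{a_\tau}\le\mathbb E\max_i g_i\le\sqrt{2L}$.

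For the other half, let $f_\tau,F_\tau$ be the density and distribution function of $s_1+\tau g_1$. Concavity of $I$ gives

$$f_\tau(t)=\mathbb E\,I(1-F(t-\tau g_1))\le I(1-F_\tau(t)).$$

Gaussian integration by parts then gives

$$\begin{aligned}\mathbb Eg_{a_\tau}&=K\,\mathbb E[g_1F_\tau(s_1+\tau g_1)^{K-1}]=\tau K(K-1)\int f_\tau^2F_\tau^{K-2}\\&\le\tau K\int_0^1I(p)(K-1)(1-p)^{K-2}dp\le\tau KI(1/K)=\tau h.\end{aligned}$$

The last inequality is Jensen's, since the density $(K-1)(1-p)^{K-2}$ has mean $1/K$. ∎

## D Proof of Theorem 3

All three examples use the following setup. Let $w$ be a standard normal conditioned on $[-b,b]$. Let $v$ be a linear image of $(w,\xi)$, where $\xi$ is an independent log-concave vector, and suppose that $V=\mathrm{Cov}(v)$ is nonsingular. The mean reward is $s=\beta^\top v$, with $\beta\neq0$.

For $\sigma\le1$ and $\sigma^2V\preceq N\preceq\kappa\sigma^2V$, define observations with independent noises,

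$$\tilde v=v+\mathcal N(0,N),\qquad\tilde w=w+\mathcal N(0,9\sigma^2).$$

For $K$ independent copies, let $r_1$ be the least regret of rules that see only $\tilde v$. Let $r_2$ be the least regret of rules that see $(\tilde v,\tilde w)$.

**Lemma 9** *There is a sequence of instances in $\mathcal C(K,\kappa)$ with $\liminf r_{\rm lin}\ge r_1$ and $\limsup r_{\rm B}\le r_2$. In each of them, $\bar\theta$ scores arms by $\tilde v^\top(V+N)^{-1}V\beta$.*

Below, $K_0$ and $\kappa_0$ are sufficiently large universal constants.

**The term $\kappa$.** Take $b=1$, $v=s=w$ and $N=\kappa\sigma^2V$. Apply Theorem 1 in dimension one, with noise level $\sqrt\kappa\sigma$. For sufficiently small $\sigma$, it gives $r_1\ge c\kappa\sigma^2h$. By Lemma 8, selecting the largest $\tilde w$ gives $r_2\le C\sigma^2h$. Hence $r_1/r_2\ge c\kappa$.

**The term $\sqrt\kappa L^2$.** We may assume $K\ge K_0$ and $\kappa\le L^4$, since otherwise this term is $O(\kappa)$. Set

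$$\ell=\tfrac14\log K,\qquad b=\sqrt\ell,\qquad\sigma=L^{-4},\qquad\delta=\sqrt\kappa\sigma/40\le L^{-2}.$$

Let $(\xi_1,\xi_2)$ have density proportional to $e^{-\xi_2}$ on the triangle $\{\xi_2\ge0,\ 0\le\xi_1\le1-\xi_2/\ell\}$. Take

$$s=\delta w-\xi_1,\qquad v=(s,\xi_2).$$

As $K\to\infty$, we have $V\to\mathrm{diag}(1/12,1)$, uniformly in $\kappa\le L^4$. So $V\succeq e_1e_1^\top/16$, and we may choose

$$N=\sigma^2\Big(V+\frac{\kappa-1}{16}e_1e_1^\top\Big)\succeq(10\delta)^2e_1e_1^\top. \tag{9}$$

The noise in $\tilde v_2$ has standard deviation $\sigma_2\in[\sigma/2,2\sigma]$.

*Upper bound on $r_2$.* Call an arm accepted if $\tilde v_2\ge\ell+b\sigma_2$ and $\tilde w\ge b$. These two conditions are independent. Play the first accepted arm, or arm 1 if there is none.

Put $t=\ell-\xi_2$ and $t'=b-w$, and let $\bar\Phi$ be the standard normal tail. The density of $t$ is at least $e^{-\ell}t/\ell$ on $[0,\ell]$. Considering only $t\le\sigma_2$ and $t'\le3\sigma$, the acceptance probability is at least

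$$\frac{e^{-\ell}\sigma_2^2}{2\ell}\,\bar\Phi(b+1)\cdot c\sigma e^{-\ell/2}\ge\frac{c\sigma^3}{\ell}e^{-5\ell/2}\ge K^{-3/4}.$$

Thus no arm is accepted with probability at most $\exp(-K^{1/4})$.

Given acceptance, the densities of $t$ on $[0,\ell]$ and of $t'$ on $[0,2b]$ are proportional to

$$te^{t}\,\bar\Phi(b+t/\sigma_2)\qquad\text{and}\qquad e^{bt'-t'^2/2}\,\bar\Phi(t'/(3\sigma)).$$

For $x\ge0$ we have $-(\log\bar\Phi)'(x)\ge\max\{x,1/2\}$. These densities are therefore nonincreasing multiples of $te^{-bt/(2\sigma_2)}$ and $e^{-t'/(12\sigma)}$. Their means are accordingly at most $4\sigma_2/b$ and $12\sigma$. Since $\delta b-s\le\delta t'+t/\ell\le2$, our rule satisfies

$$\delta b-\mathbb Es_a\le12\delta\sigma+8\sigma\ell^{-3/2}+2\exp(-K^{1/4})\le C\sigma L^{-3/2}.$$

As $s_a\le M\le\delta b$, it follows that

$$r_2\le C\sigma L^{-3/2},\qquad\mathbb EM\ge\delta b-C\sigma L^{-3/2}. \tag{10}$$

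*Lower bound on $r_1$.* By (9), the noise in $\tilde v$ is $10\delta g\,e_1$ plus an independent remainder, where $g$ is standard normal. Reveal that remainder and $\xi$ to the rule. Its only information about $w_i$ is then $o_i=w_i+10g_i$.

The function $o\mapsto\mathbb E[w\mid o]$ is odd. Its derivative is $\mathrm{Var}(w\mid o)/100\le1/100$, because conditioning a Gaussian on an interval does not increase its variance. Hence

$$\mathbb Ew_a\le\frac{\mathbb E\max_i|o_i|}{100}\le\frac{b+10\sqrt{2\log(2K)}}{100}\le\frac b2.$$

So $\mathbb Es_a\le\delta b/2$. By (10), $r_1\ge c\sigma\sqrt{\kappa L}$, and therefore $r_1/r_2\ge c\sqrt\kappa L^2$. With the first example and Lemma 9, this proves the first assertion of the theorem.

**The term $\kappa L$ for $\bar\theta$.** Since $r(\bar\theta)\ge r_{\rm lin}$, it remains to obtain the ratio $c\kappa L$ for $K\ge K_0$ and $\kappa\ge\kappa_0$. Take $b=1$, $\rho=\mathrm{Var}(w)\in(0,1)$ and $\alpha=\rho/(4(3+\rho))$. Let $\xi_1,\xi_2$ be independent standard exponentials, and put

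$$v=(w,\ w+\xi_1,\ \xi_2),\qquad s=w+\alpha\xi_2,\qquad\sigma^2=1/\kappa.$$

The residual variance of $v_1$ after linear regression on $(v_2,v_3)$ is $\rho/(1+\rho)\ge\rho/2$. Thus $V\succeq\frac\rho2e_1e_1^\top$, and we may choose

$$N=\sigma^2\big(V+(\kappa-1)\tfrac\rho2e_1e_1^\top\big).$$

As $\kappa\to\infty$, we have $N\to\frac\rho2e_1e_1^\top$, and

$$\bar\beta:=(V+N)^{-1}V\beta\to\Big(\frac2{3+\rho},\ 4\alpha,\ \alpha\Big).$$

So for $\kappa\ge\kappa_0$ we have $\bar\beta\in(0,1)^3$ and $\bar\beta_2-\bar\beta_3\ge\alpha$.

An arm's score is $\bar\beta_2\xi_1+\bar\beta_3\xi_2$, plus a bounded term and a centered Gaussian of bounded variance. The maximum of $K$ standard exponentials has mean at least $\log K$. The selected arm therefore satisfies

$$\mathbb E[\bar\beta_2\xi_{1,a}+\bar\beta_3\xi_{2,a}]\ge\bar\beta_2\log K-C\sqrt L.$$

On the other hand, $\mathbb P(\xi_1+\xi_2>t)=(1+t)e^{-t}$, and a union bound gives

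$$\mathbb E[\xi_{1,a}+\xi_{2,a}]\le\log K+C\sqrt L.$$

Together these imply $\mathbb E\xi_{2,a}\le C\sqrt L$. Since $\mathbb EM\ge\alpha\log K-1$, we obtain $r(\bar\theta)\ge cL$.

The score $\tilde w+\alpha\tilde v_3$ equals $s$ plus independent Gaussian noise of variance at most $10\sigma^2$. The hazard rate of $s$ is at most $1/\alpha$, because this holds conditionally on $w$. Lemma 8 gives $r_2\le C/\kappa$, and Lemma 9 gives the ratio $c\kappa L$. ∎

### D.1 Proof of Lemma 9

For $n\ge b^2$, let $U$ be uniform on the unit ball of $\mathbb R^n$, independent of everything else. Put $Y=(\sqrt n+w/2)U$. On the convex set $\{|w|\le b,\ \|Y\|\le\sqrt n+w/2\}$, the density of $(w,Y)$ is proportional to

$$\exp\big(-w^2/2-n\log(\sqrt n+w/2)\big).$$

The exponent has second derivative $-1+n/(2\sqrt n+w)^2\le0$. So $(w,Y)$ is log-concave, and hence so is $z=(v,Y)$.

The covariance of $z$ is $\mathrm{diag}(V,\alpha_n\mathrm{Id})$, where $\alpha_n=(n+\mathbb Ew^2/4)/(n+2)\to1$. Choose

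$$\Sigma_{\rm n}=\mathrm{diag}(N,\sigma^2\alpha_n\mathrm{Id}),\qquad\theta^\star=(\beta,0).$$

This instance lies in $\mathcal C(K,\kappa)$, and the block structure gives the claim about $\bar\theta$. Its observation is $(\tilde v,\tilde Y)$, where $\tilde Y=Y+\sigma\sqrt{\alpha_n}\,G$ and $G$ is standard normal in $\mathbb R^n$.

**Linear hypotheses.** A linear hypothesis uses only $\tilde v$ and one fixed unit projection of $\tilde Y$. By rotational symmetry, we may take the first coordinate. Given $w$, the density of $Y_1$ converges pointwise to the standard normal density. By Scheffé's lemma, $(v,\tilde v,\tilde Y_1)$ converges in total variation to a law in which the last entry is independent of the others.

The loss of any rule is bounded by $\max_i s_i-\min_i s_i$, which is integrable and has a law that does not depend on $n$. Hence $r(\theta)\ge r_1-o(1)$, uniformly in $\theta$.

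**Arbitrary rules.** Since $\|U\|^2=1-O_{\mathbb P}(1/n)$,

$$\frac{\|\tilde Y\|^2-n-n\sigma^2\alpha_n}{\sqrt n}=w+2\sigma\frac{U^\top G}{\|U\|}+\sigma^2\frac{\|G\|^2-n}{\sqrt n}+o_{\mathbb P}(1).$$

Jointly with $(w,v,\tilde v)$, this converges in law to $w$ plus independent Gaussian noise of variance $4\sigma^2+2\sigma^4\le9\sigma^2$. By adding its own noise, a rule obtains a statistic that converges jointly to $\tilde w$.

Continuous functions with values in the probability simplex are $L^2$-dense among randomized rules. So $r_2$ can be approached by continuous randomized rules. For each such rule, weak convergence and uniform integrability of the rewards give convergence of the regret. Therefore $\limsup r_{\rm B}\le r_2$. ∎
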